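# A Short Comparison Proof of Lower Bounds on Adversarial Observability in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Fotiadis–Topcu lower bounds on the observability of an adversary's sensors under near-optimal linear-quadratic state feedback. The bounds concern the trace of the observability Gramian, for every performance budget, and the trace of the inverse of a regularized Gramian, for budgets in an explicit interval. We obtain both by substituting a test matrix into one Lyapunov inequality, and the constants are at least as good as those given by the original proof. Finally, we point out that the printed statement of the second bound omits a factor $V^{-1}$ that its derivation contains, where $V$ is the initial-state covariance. We recover the derived form for every $V\succ0$ and the printed form when $\kappa(V)\|V\|\ge1$, with $\kappa$ the condition number. A scalar example shows that the printed form can fail otherwise, and that the first bound can hold with equality.

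## I. Introduction

A feedback controller determines both how well a system performs and how much of its state an outside observer can reconstruct. An operator who is being watched may therefore give up some performance in exchange for concealment. One approach is to block observability outright [2]. Another is to reduce a continuous measure of it, such as the Gramian metrics used in network control [3], [4].

Fotiadis and Topcu [1] take the second approach and ask how much concealment a performance loss of at most $\lambda$ can buy. Their main trade-off result [1, Theorem 1] bounds two Gramian metrics from below in terms of $\lambda$. Its proof, the only one we know of, expands each perturbed Lyapunov solution along the *optimal* closed loop. This leaves the unknown matrix on both sides of the equation, and it must then be eliminated from four separate trace estimates. These concern the cost matrix, the Gramian, the inverse of the regularized Gramian (through the Woodbury identity), and the regularized Gramian itself.

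We instead write down a candidate lower bound, built from nominal matrices, and check that it satisfies a Lyapunov inequality for the *actual* closed loop. The unknown matrix does not appear in this check, and the conclusion holds in the semidefinite order, where traces and inverses need no further estimates. Two candidates suffice. A multiple of the nominal state covariance gives both the bound on the feedback gain and the first inequality of the theorem. A shifted nominal Gramian gives the second.

The tools are classical. Dominating the perturbation term of a Lyapunov equation is the idea behind the guaranteed-cost bounds of Chang and Peng [5] and Bernstein and Haddad [6], which we use here for lower bounds. Hewer and Kenney [7] showed that the solution with identity forcing governs the sensitivity of a stable Lyapunov equation, and that solution is the direction of our shift. The cost-difference identity goes back at least to Kleinman [8] and also appears in [1]. Closest to our gain estimate, Cui, Jiang, and Sontag [9, Lemmas 5.2–5.3] use that identity alongside a lower bound on the smallest eigenvalue of the state covariance. We bound the whole covariance by a multiple of its nominal value, so that the same inequality also controls observability.

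The resulting proof uses no result of [1] and sharpens its constants. We also show that the second inequality of [1, Theorem 1] must in general be read as it is derived there, since the printed version omits a factor and is false for some covariances. The algorithmic results of [1] are not considered.

*Notation:* We write $\|X\|$ for the spectral norm and $\kappa(X)=\|X\|\|X^{-1}\|$. For symmetric matrices, $\underline{\lambda}(X)$ is the smallest eigenvalue, and $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (definite).

## II. Problem Formulation

### A. Operator and Adversary Models

As in [1], the system is
$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=Kx,
$$
and the initial state has zero mean and covariance $V$. The adversary sees $y$. The operator chooses $K$ and pays the expected value of $\int_0^\infty (x^{\mathrm T}Qx+u^{\mathrm T}Ru)\,\mathrm dt$.

**Assumption 1.** The pair $(A,B)$ is controllable, $V\succ0$, $R\succ0$, and $Q\succeq0$ with $(A,Q)$ observable. In particular, any $Q\succ0$ is allowed.

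By standard linear-quadratic theory, the Riccati equation
$$
A^{\mathrm T}P^\star+P^\star A+Q-P^\star BR^{-1}B^{\mathrm T}P^\star=0 \tag{1}
$$
then has a unique solution $P^\star\succ0$, and $K^\star=-R^{-1}B^{\mathrm T}P^\star$ is stabilizing. We abbreviate $A_K=A+BK$ and $A_\star=A+BK^\star$.

### B. Operator's Control Design Problem

Recall that, for Hurwitz $F$ and symmetric $N$,
$$
F^{\mathrm T}X+XF+N=0\iff X=\int_0^\infty e^{F^{\mathrm T}t}Ne^{Ft}\,\mathrm dt. \tag{2}
$$
Thus $X\succeq0$ if $N\succeq0$, and $X\succ0$ if $N\succ0$.

Fix $\epsilon>0$. For a stabilizing $K$, define the cost matrix $P$, the Gramian $W$, the regularized Gramian $W_\epsilon$, and the time-integrated state covariance $Z$ by
$$
\begin{aligned}
A_K^{\mathrm T}P+PA_K+Q+K^{\mathrm T}RK&=0,\\
A_K^{\mathrm T}W+WA_K+C^{\mathrm T}C&=0,\\
A_K^{\mathrm T}W_\epsilon+W_\epsilon A_K+C^{\mathrm T}C+\epsilon I&=0,\\
A_KZ+ZA_K^{\mathrm T}+V&=0.
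\end{aligned} \tag{3}
$$
Substituting $V=-A_KZ-ZA_K^{\mathrm T}$ and cycling the trace shows that
$$
A_K^{\mathrm T}X+XA_K+N=0\ \Longrightarrow\ \operatorname{tr}(XV)=\operatorname{tr}(NZ). \tag{4}
$$

For a budget $\lambda\ge0$, let $\mathcal K_\lambda$ be the set of stabilizing gains with $\operatorname{tr}((P-P^\star)V)\le\lambda$. It contains $K^\star$. The two problems of [1] are the following.

**Problem 1.** Find $J_1(\lambda):=\inf_{K\in\mathcal K_\lambda}\operatorname{tr}(WV)$.

**Problem 2.** Find $J_2(\lambda):=\inf_{K\in\mathcal K_\lambda}\big(-\operatorname{tr}(W_\epsilon^{-1}V^{-1})\big)$.

**Remark 1.** In [1], stability is imposed by requiring a solution $P\succeq0$ in (3). This gives the same gains. A stabilizing gain has such a solution by (2). Conversely, suppose that $P\succeq0$ is a solution and that $A_K\xi=\mu\xi$ with $\operatorname{Re}\mu\ge0$. Then $2\operatorname{Re}(\mu)\,\xi^*P\xi+\xi^*(Q+K^{\mathrm T}RK)\xi=0$, so $Q\xi=0$ and $K\xi=0$. Hence $A\xi=\mu\xi$, and observability forces $\xi=0$.

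## III. Adversarial Observability and Performance Trade-offs

In this section, we prove the lower bounds and then deduce the forms given in [1].

### A. Quantitative Lower Bounds

Let $Z^\star\succ0$ and $W_\epsilon^0\succ0$ be the values of $Z$ and $W_\epsilon$ at $K=K^\star$, and let $U^\star\succ0$ solve $A_\star^{\mathrm T}U^\star+U^\star A_\star+I=0$. Define the positive constants
$$
a=2\|B\|\|Z^\star\|\|V^{-1}\|,\qquad b=\underline{\lambda}(R)\,\underline{\lambda}(Z^\star),\qquad c=2\|B\|\|U^\star\|\,\kappa(W_\epsilon^0).
$$
The function $f$ of [1] is the largest root $k$ of $bk^2=\lambda(1+ak)$, namely
$$
f(\lambda)=\frac{\lambda a+\sqrt{\lambda^2a^2+4\lambda b}}{2b}.
$$
It is the inverse of the increasing map $k\mapsto bk^2/(1+ak)$ on $[0,\infty)$.

We begin with the comparison principle.

**Lemma 1.** Let $F$ be Hurwitz, let $N$ be symmetric, and let $F^{\mathrm T}X+XF+N=0$. If a matrix $G$ and a symmetric matrix $M$ satisfy
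$$
G^{\mathrm T}M+MG+N\succeq2\|F-G\|\|M\|\,I, \tag{5}
$$
then $X\succeq M$.

*Proof.* Replacing $G$ by $F$ changes the left side of (5) by a symmetric matrix of norm at most $2\|F-G\|\|M\|$. Hence $E:=F^{\mathrm T}M+MF+N\succeq0$. Since $F^{\mathrm T}(X-M)+(X-M)F+E=0$, (2) gives $X-M\succeq0$. ∎

The first test matrix bounds the gain and the covariance together.

**Lemma 2.** Under Assumption 1, every $K\in\mathcal K_\lambda$ satisfies
$$
\|K-K^\star\|\le f(\lambda),\qquad Z\succeq\frac{Z^\star}{1+af(\lambda)}.
$$

*Proof.* Put $\tilde K=K-K^\star$, $k=\|\tilde K\|$, and $M=Z^\star/(1+ak)$. Since $\|V^{-1}\|V\succeq I$,
$$
A_\star M+MA_\star^{\mathrm T}+V=\frac{ak}{1+ak}V\succeq2\|B\|k\,\|M\|\,I.
$$
As $A_K-A_\star=B\tilde K$, Lemma 1 with $F=A_K^{\mathrm T}$ and $G=A_\star^{\mathrm T}$ gives $Z\succeq M$.

Subtracting (1) from the equation for $P$ and using $B^{\mathrm T}P^\star=-RK^\star$ gives the cost-difference identity
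$$
A_K^{\mathrm T}(P-P^\star)+(P-P^\star)A_K+\tilde K^{\mathrm T}R\tilde K=0.
$$
By (4) and $Z\succeq M$,
$$
\lambda\ge\operatorname{tr}((P-P^\star)V)=\operatorname{tr}(\tilde K^{\mathrm T}R\tilde KZ)\ge\frac{bk^2}{1+ak}.
$$
Thus $k\le f(\lambda)$, and so $Z\succeq M\succeq Z^\star/(1+af(\lambda))$. ∎

In particular, $\mathcal K_0=\{K^\star\}$, so $J_1(0)$ and $J_2(0)$ are the two objectives evaluated at $K^\star$. One more test matrix now gives the main result.

**Theorem 1.** Under Assumption 1, the values of Problems 1 and 2 satisfy the following.

1. For every $\lambda\ge0$,
$$
J_1(\lambda)\ge\frac{J_1(0)}{1+af(\lambda)}. \tag{6}
$$
2. Whenever $cf(\lambda)<1$, that is, for $0\le\lambda<\dfrac{b}{c(a+c)}$,
$$
J_2(\lambda)\ge\frac{J_2(0)}{1-cf(\lambda)}. \tag{7}
$$

*Proof.* Fix $K\in\mathcal K_\lambda$ and write $f=f(\lambda)$. Item 1 follows from (4) and Lemma 2:
$$
\operatorname{tr}(WV)=\operatorname{tr}(CZC^{\mathrm T})\ge\frac{\operatorname{tr}(CZ^\star C^{\mathrm T})}{1+af}=\frac{J_1(0)}{1+af}.
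$$

For item 2, put $s=2\|B\|f\|W_\epsilon^0\|$ and $M=W_\epsilon^0-sU^\star$. Since $0\preceq U^\star\preceq\|U^\star\|\|(W_\epsilon^0)^{-1}\|\,W_\epsilon^0$,
$$
0\prec(1-cf)W_\epsilon^0\preceq M\preceq W_\epsilon^0.
$$
Hence $\|M\|\le\|W_\epsilon^0\|$. The equations for $W_\epsilon^0$ and $U^\star$, together with Lemma 2, then give
$$
A_\star^{\mathrm T}M+MA_\star+C^{\mathrm T}C+\epsilon I=sI\succeq2\|A_K-A_\star\|\|M\|\,I.
$$
By Lemma 1, $W_\epsilon\succeq M\succeq(1-cf)W_\epsilon^0$. Inversion reverses the order of positive definite matrices, so $W_\epsilon^{-1}\preceq(W_\epsilon^0)^{-1}/(1-cf)$. Taking the trace against $-V^{-1}$ proves (7). ∎

### B. Recovery of the Original Bounds

Let $S^\star\succ0$ solve $A_\star S^\star+S^\star A_\star^{\mathrm T}+I=0$. The two inequalities of [1, Theorem 1] are
$$
J_1(\lambda)\ge\frac{J_1(0)}{1+2\operatorname{tr}(Z^\star)f(\lambda)\|V^{-1}\|\|B\|} \tag{8}
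$$
for all $\lambda\ge0$, and
$$
J_2(\lambda)\ge\frac{J_2(0)}{1-\gamma(\lambda)},\qquad \gamma(\lambda):=\frac{2\theta f(\lambda)\|B\|\|U^\star\|}{1-2\operatorname{tr}(S^\star)f(\lambda)\|B\|}, \tag{9}
$$
for all sufficiently small $\lambda$.

The constant $\theta$ occurs there in two forms. The last display of the proof and the printed statement have, respectively,
$$
\begin{aligned}
\theta_{\rm derived}&=\kappa(V)\|V\|\operatorname{tr}(W_\epsilon^0)\operatorname{tr}\big((W_\epsilon^0)^{-1}V^{-1}\big),\\
\theta_{\rm printed}&=\kappa(V)\|V\|\operatorname{tr}(W_\epsilon^0)\operatorname{tr}\big((W_\epsilon^0)^{-1}\big).
\end{aligned}
$$
The two agree when $V=I$, and the omission of $V^{-1}$ appears to be a misprint.

**Corollary 1.** Under Assumption 1, (8) holds for all $\lambda\ge0$. Moreover, let either

- $\theta=\theta_{\rm derived}$, with $V\succ0$ arbitrary, or
- $\theta=\theta_{\rm printed}$, with $\kappa(V)\|V\|\ge1$.

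Then (9) holds at every $\lambda\ge0$ for which both of its denominators are positive. In particular, it holds on an interval $[0,\lambda^\star]$ with $\lambda^\star>0$.

*Proof.* Since $\|Z^\star\|\le\operatorname{tr}(Z^\star)$ and $J_1(0)\ge0$, (6) implies (8).

In both cases, $\theta\ge\operatorname{tr}(W_\epsilon^0)\operatorname{tr}((W_\epsilon^0)^{-1})\ge\kappa(W_\epsilon^0)$, where the first case uses $\kappa(V)\ge1$ and $\|V\|V^{-1}\succeq I$. Positivity of the denominators therefore gives $cf(\lambda)\le\gamma(\lambda)<1$. Since $J_2(0)<0$, (7) implies (9). Both denominators tend to $1$ as $\lambda\to0$, which gives $\lambda^\star$. ∎

## IV. A Scalar Example

We finish with a system for which both problems can be solved exactly. Take $A=0$, $B=C=Q=R=1$, and $V=v>0$. Then
$$
P^\star=1,\quad K^\star=-1,\quad Z^\star=\tfrac v2,\quad S^\star=U^\star=\tfrac12,\quad a=c=1,\quad b=\tfrac v2.
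$$
The stabilizing gains are $K=-(1+k)$ with $k>-1$, and (3) gives
$$
P-P^\star=\frac{k^2}{2(1+k)},\qquad W=\frac1{2(1+k)},\qquad W_\epsilon=\frac{1+\epsilon}{2(1+k)}.
$$
The budget constraint reads $bk^2\le\lambda(1+k)$, so the largest feasible $k$ is $f=f(\lambda)$. Both objectives decrease in $k$, and hence
$$
J_1(\lambda)=\frac{J_1(0)}{1+f},\qquad J_2(\lambda)=(1+f)J_2(0).
$$
For this system, (6) is thus an equality at every budget, and (7) is exact to first order in $f$.

The example also shows that the printed form of (9) needs a restriction on $V$. Here $\theta_{\rm printed}=v$, so $\gamma=vf/(1-f)$. For small $\lambda>0$, the printed inequality says that $1+f\le1/(1-\gamma)$, or equivalently
$$
v\ge\frac{1-f}{1+f}.
$$
The right side tends to $1$ as $\lambda\to0$. Whenever $\kappa(V)\|V\|=v<1$, the printed inequality therefore fails for all sufficiently small $\lambda>0$. For instance, $v=1/2$ and $\lambda=1/120$ give $f=1/5$ and $J_2(\lambda)/J_2(0)=6/5$, whereas the printed form would bound this ratio by $8/7$. The derived form holds for every $v>0$ by Corollary 1.
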